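# How Good Are Locked Codes? Nonlinear Constraints versus Parity Checks on the Erasure Channel

Claude

*Autonomous unpublished manuscript*

**Abstract:** The solutions of a locked constraint satisfaction problem are isolated from one another, so they form an error correcting code. Zdeborová asked whether such nonlinear codes can have an advantage over linear low-density parity-check (LDPC) codes. We answer this for the erasure channel under optimal decoding. If the capacity is $t$ and each constraint involves at most $K$ variables, linear codes stay at least $(1-t)t^K$ below capacity. For every $\varepsilon>0$ and all large $K$, we construct locked codes with gap at most $t^K/K^{1-\varepsilon}$, over an alphabet that depends only on $\varepsilon$. This is nearly optimal, since no locked code has gap below $t^K/K$. We then prove that Boolean locked codes with constraint density $e^{o(K)}$ behave differently. As $K\to\infty$, they improve the gap of the best LDPC codes by a factor of at most $\max(1,8t)+o(1)$. Finally, if constraints need not be locked and the alphabet may grow, constraints on two variables suffice to approach capacity.

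**Keywords:** Locked constraint satisfaction problems, uniquely extendible constraints, nonlinear codes, LDPC codes, gap to capacity.

## 1. Locked problems as codes

*In this section we define the codes and the channel, review the known limits of local constraints, and state the results.*

Locked problems were introduced by Zdeborová and Mézard as models with point-like clusters [ZM08, Zde08]. In the perspectives of [Zde08], their solution sets are proposed as nonlinear codes, and the comparison with LDPC codes is left open. We make that comparison at equal constraint size.

### 1.1 Setting

**Codes —** Consider $N$ variables with values in an alphabet $\Sigma$ of size $q$. A constraint $a$ involves a set $\partial a$ of at most $K$ variables, and we call $K$ the *arity*. The *code* $C$ of an instance is the set of all its solutions. Its rate is $R=N^{-1}\log_q|C|$. Every variable is transmitted.

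A constraint is *locked* if no two of its satisfying assignments differ in exactly one variable. As in [Zde08, sec. 4.3], an instance is locked if all its constraints are locked and each variable belongs to at least two of them. A constraint is *uniquely extendible* [CM04] if any values of all but one of its variables extend to exactly one satisfying assignment. Such a constraint is locked.

A code is *linear* if $\Sigma=\mathbb F_p^j$ and the constraints are linear equations over $\mathbb F_p$, not necessarily homogeneous. This includes LDPC codes over any finite field.

**The channel —** Let $X$ be uniform on $C$. Let $S_t$ contain each position independently with probability $t\in(0,1)$. The receiver sees $X$ on $S_t$, so the capacity is $t$.

A sequence of codes with $N\to\infty$ is *decodable* if, with probability tending to one, $X$ is the only codeword that agrees with the received symbols. Passing to a subsequence, we assume that the rates converge. The *gap* of the sequence is $t-\lim R$. We write
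$$\delta^{\rm lin}_q(K,t),\qquad \delta^{\rm lock}_q(K,t),\qquad \delta^{\rm all}_q(K,t)$$
for the infimum of the gap over decodable sequences of linear, locked and arbitrary codes of arity $K$.

The limit $N\to\infty$ is always taken first. The symbol $o_K(1)$ refers to the subsequent limit $K\to\infty$. Entropies $H(\cdot)$ are in base $q$, and $h$ is the binary entropy function.

### 1.2 What is known

**Linear codes —** Gallager showed that bounded check degree keeps LDPC codes away from the capacity of the binary symmetric channel [Gal63]. His bound was extended in [BKLM02, SU03]. On the erasure channel it gives a gap of at least $(1-t)t^K$. Variables that are not transmitted allow one to escape the bound [PSU05], which is why we exclude them.

**Nonlinear codes —** Each symbol of a locked code is a function of at most $K-1$ others, so the code is locally recoverable. Following [MCW14], Mazumdar proved that the best gap of binary locally recoverable codes is exactly $t^K/K$ [Maz18]. This is the closest earlier result. His optimal codes are random subcodes of a product of disjoint parity checks, so most of their redundancy is not local. For codes defined entirely by locked constraints, a factor of order $K$ was therefore undecided.

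Nonlinear sparse constructions have been studied for other purposes, such as lossy compression [CMZ05] and graceful degradation of the bit error rate [RP19]. Without any locality requirement, Behrend-type constructions beat linear codes at fixed minimum distance [Yek26].

### 1.3 Summary of the contributions

Our main result is that locked codes gain almost all of the undecided factor.

**Theorem 1.** *For every $0<\varepsilon<1$ there is a $q_0$ with the following property. Let $q\ge q_0$ be a power of $8$, let $0<t<1$, and let $K$ be large enough in terms of $\varepsilon,q,t$. Then*
$$\frac{t^K}{K}\ \le\ \delta^{\rm lock}_q(K,t)\ \le\ \frac{t^K}{K^{1-\varepsilon}},\qquad\text{whereas}\qquad \delta^{\rm lin}_q(K,t)\ge(1-t)\,t^K .$$
*The upper bound is achieved by instances with at most $N/K^{1-\varepsilon}$ constraints, all uniquely extendible, whose solutions are at mutual distance more than $N/K^3$.*

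The upper bound is the new part. The next theorem shows that it has no Boolean counterpart. It applies in particular to the locked occupation problems of [Zde08], on arbitrary factor graphs of the stated density.

**Theorem 2.** *Let $q=2$, $0<t<1$ and $0<\xi<(1-t)/\max(1,8t)$. There is a $c>0$ such that, for all large $K$, every decodable sequence of locked codes of arity $K$ with at most $e^{cK}N$ constraints has gap at least $\xi t^K$.*

Binary LDPC codes reach the gap $(1+o_K(1))(1-t)t^K$; see sec. 3.1. Thus for $t\le1/8$ they are optimal in this class, including the leading constant.

Without the locked condition, the dependence on $K$ disappears as the alphabet grows.

**Theorem 3.** *For fixed $0<t<1$ and $q\to\infty$,*
$$\Omega\Big(\frac1{\log q}\Big)\le\delta^{\rm all}_q(2,t)\le O\Big(\frac{(\log\log q)^2}{\sqrt{\log q}}\Big).$$

Linear codes of arity two have gap at least $(1-t)t^2$ over every alphabet. All these results concern optimal decoding, and we do not claim an efficient decoder.

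## 2. The price of a local constraint

*We express the gap as the redundancy visible in the received symbols and deduce three baseline bounds.*

Define
$$D(u)=u-\frac1N\,\mathbb E\,H(X_{S_u}),\qquad p_i(u)=1-\mathbb E\,H(X_i\mid X_{S_u\setminus i}),$$
where the expectations are over $S_u$. Each $p_i$ is nonnegative and nondecreasing, and $D(0)=0$. Differentiating the product measure gives the usual area identity [AKB04]. Moreover, a decodable sequence has $\mathbb E H(X\mid X_{S_t})=o(N)$. Therefore
$$D'(u)=\frac1N\sum_i p_i(u),\qquad t-R=D(t)+o(1).\tag{1}$$

Parts (a) and (b) below are the $q$-ary forms of the bounds of [SU03] and [Maz18]. Part (c) uses the critical clause argument of [PPZ97].

**Proposition 1.** *For all $K$ and $t$,*
$$\text{(a) }\ \delta_q^{\rm lin}\ge(1-t)t^K,\qquad \text{(b) }\ \delta_q^{\rm lock}\ge \frac{t^K}K,\qquad \text{(c) }\ \delta_q^{\rm all}\ge\frac{q-1}{q\ln q}\,\frac{t^K}K .$$

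*Proof.* (a) Select $j(1-R)N$ independent equations. Each lies inside $S_t$ with probability at least $t^K$. Each one that does lowers the entropy of $X_{S_t}$ by $1/j$. So $D(t)\ge(1-R)t^K$, and $R\le t+o(1)$.

(b) Variable $i$ is determined once the other variables of one of its constraints are received. So $p_i(u)\ge u^{K-1}$, and we integrate (1).

(c) If another codeword is at distance one from $X$, decoding fails with probability at least $1-t$. Hence $X$ has no such neighbour, with probability $1-o(1)$. In that case each of the $q-1$ changes of $X_i$ violates some constraint. The other variables of that constraint lie in $S_u$ with probability at least $u^{K-1}$.

The number $J$ of values of $X_i$ excluded by $X_{S_u\setminus i}$ thus has mean at least $(1-o(1))(q-1)u^{K-1}$. Now use $p_i(u)\ge1-\mathbb E\log_q(q-J)\ge \mathbb EJ/(q\ln q)$ and integrate. ∎

## 3. Locked codes beyond the linear bound

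*We build a small system in which few constraints impose much redundancy. Assembling copies of it proves Theorem 1.*

A uniquely extendible constraint wastes one symbol when all its variables are received, which has probability $t^K$. A linear one supplies at most one symbol of redundancy, so about $(1-t)N$ of them are needed. We will make at most $K^{\varepsilon}$ nonlinear constraints enforce nearly $K$ parity checks. Those checks are longer than $K$, so the waste they cause is negligible.

### 3.1 Blocks

Let $K\le n\le2K$ and $r\ge1$. A *block* with parameters $(n,r,m)$ and margin $\gamma>0$ is a map $\sigma$ from $\Sigma^n$ to a set of $q^r$ *labels*, with two properties.

- **(B1)** Each nonempty fibre of $\sigma$ is the solution set of $m$ uniquely extendible constraints of arity $K$, which together involve all $n$ variables.
- **(B2)** There is a list $\mathcal Y$ of $q^r$ subsets of $[n]$, with repetitions allowed. One is empty, $m(q-1)$ have size $K$, and the others have size at least $(1+\gamma)K$. For every $x\in\Sigma^n$ and $E\subseteq[n]$, if $x'$ is obtained by resampling $x$ uniformly on $E$, then
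$$\Pr[\sigma(x')=\sigma(x)]\le q^{-r}\,\#\{Y\in\mathcal Y: Y\cap E=\emptyset\}.$$

The list $\mathcal Y$ plays the role of the supports of a dual code.

**Proposition 2.** *Fix $q,t,\gamma$. Suppose that for all large $K$ there is a block of margin $\gamma$ with $m\le r=o(K/\ln K)$. Then, for all large $K$, there is a decodable sequence of locked codes of arity $K$ with gap at most*
$$(1+o_K(1))\,\frac{q-1}{\log_2q}\,(1-t)\,\frac mr\,t^K .$$
*They have at most $(m/r)N$ constraints and minimum distance more than $N/K^3$. Their constraints are those of (B1), up to permutations of the alphabet at each variable.*

The proof is a first moment computation in a layered ensemble of the type used by Gallager and Tanner [Gal63, Tan81]. It is given in appendix A.

For example, the parity of $K$ bits is a block with $r=m=1$ and $\mathcal Y=\{\emptyset,[K]\}$. It gives binary LDPC codes with gap $(1+o_K(1))(1-t)t^K$. We use this as a benchmark and claim no novelty for it. Our task is to make $m/r$ small.

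### 3.2 Checking many parities with few bits

For $\nu=1$, the idea of the next lemma is that of the multiparty protocol of Babai, Gál, Kimmel and Lokam [BGKL03]. We need a version in which each observer misses a constant fraction of the input.

**Lemma 1.** *Let $k=L\nu$, with integers $L\ge16$ and $\nu\ge1$. Consider a list of $\ell\le2^{k/2}$ vectors $v\in\{0,1\}^k$. For $J\subset[k]$ of size $\nu$ and $0\le i\le k-\nu$, put*
$$M_{J,i}=\sum_v\binom{|v_{[k]\setminus J}|}{i},$$
*where $|\cdot|$ is the Hamming weight. The system*
$$\sum_JM_{J,i}=\binom{k-i}{\nu}\sum_{w=0}^kb_w\binom wi,\qquad 0\le i\le k-\nu,\tag{2}$$
*has exactly one solution in nonnegative integers. In it, $b_w$ is the number of vectors of weight $w$.*

*Proof.* Each set of $i$ ones of a vector is avoided by $\binom{k-i}\nu$ sets $J$. So the true counts $b^*_w$ solve (2).

Let $b$ be a different solution and put $\Pi(z)=\sum_w(b_w-b_w^*)z^w$. This polynomial vanishes to order at least $k-\nu+1$ at $z=1$. By the equation for $i=0$, the absolute values of its coefficients sum to at most $2\ell$. Write
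$$\Pi(z)=(z-1)^{k-\nu+1}(z+1)^s\,\Pi_1(z),$$
where $\Pi_1\in\mathbb Z[z]$, $\Pi_1(-1)\ne0$ and $s<\nu$. Then
$$2^{k-\nu+1}\le\frac{|\Pi^{(s)}(-1)|}{s!}\le2\ell\binom ks\le2\ell\,2^{h(1/L)k}.$$
Since $1-1/L-h(1/L)>1/2$, this contradicts $\ell\le2^{k/2}$. ∎

### 3.3 Construction of the block

**Parameters —** Fix $L\ge16$ with $2h(1/L)<\varepsilon$. Let $\mathbb F$ be a field of size $Q=2^j\ge256L$, and let $\Sigma=\mathbb F^3$, so that $q=8^j$. For large $K$, put
$$g=\Big\lfloor\frac K{16L}\Big\rfloor,\quad n=K+g,\quad d=\Big\lfloor\frac K{\ln^2K}\Big\rfloor,\quad \nu=\Big\lceil\frac{2\log_2K}L\Big\rceil,\quad k=L\nu .$$
Split $[n]$ into $k$ groups of nearly equal size. For $J\subset[k]$ of size $\nu$, let $R_J$ be the union of the groups indexed by $J$. Then $|R_J|\ge8g$.

A word is a triple $x=(x^1,x^2,x^3)$ of vectors in $\mathbb F^n$. The long parity checks will act on $x^1$. Linear forms in $x^2$ will store a computation that verifies them. Linear forms in $x^3$ will hide the steps of that computation from the receiver.

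**A short certificate —** Let $P\in\mathbb F^{d\times n}$ and $\pi\in\mathbb F^d$. The condition $Px^1=\pi$ consists of $\ell=jd\le2^{k/2}$ equations over $\mathbb F_2$. Write each as a sum of $k$ bits, one for each group, absorbing the right-hand side into the first bit.

This gives $\ell$ vectors in $\{0,1\}^k$, and $Px^1=\pi$ holds exactly when all of them have even weight. For given $P$ and $\pi$, the number $M_{J,i}$ depends only on $x^1$ outside $R_J$.

Take a circuit of NAND gates whose inputs are the binary digits of all the $M_{J,i}$ and of the $b_w$ with $w$ even. Each number is written with $2k$ digits. The circuit outputs 1 exactly when (2) holds with $b_w=0$ for all odd $w$. Schoolbook arithmetic gives such a circuit, independent of $P$ and $\pi$, whose number of inputs and gates is
$$s\le\binom k\nu k^{O(1)}\le K^{2h(1/L)+o_K(1)} .$$

Attach an unknown $y_e\in\mathbb F$ to each input and each gate, and impose the following equations:

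1. $y_e$ equals the appropriate digit of $M_{J,i}$, for an input of that kind;
2. $y_e^2=y_e$, for a digit of some $b_w$;
3. $y_e=1+y_{e'}y_{e''}$, for a gate with inputs $e',e''$;
4. the output equals 1.

Write these $s+1$ equations as $\Psi_e(x^1,y;\pi)=0$. They force every $y_e$ into $\{0,1\}$. Lemma 1 then gives:

> (∗) The equations have a solution $y$ if and only if $Px^1=\pi$. The solution is then unique, and we denote it by $y^*(x^1)$.

**The factor graph —** Each equation $e$ will be enforced by three constraints $a=(e,1),(e,2),(e,3)$. Thus $m=3(s+1)$.

Independently for each $e$, choose uniformly three disjoint sets $O_{e,1},O_{e,2},O_{e,3}$ of size $g$. Choose them inside $R_J$ for an equation of the first kind, and inside $[n]$ otherwise. Put $\partial a=[n]\setminus O_a$, a set of size $K$.

For constraints of different equations, $|O_a\cap O_{a'}|$ is conditionally hypergeometric with mean at most $g/8$. By Hoeffding's inequality it exceeds $g/2$ with probability at most $\exp(-g/4)$. We may therefore fix the sets so that
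$$|\partial a\cup\partial a'|\ge K+g/2\qquad\text{for all }a\neq a'.\tag{3}$$

**The linear forms —** Besides $P$, we use a matrix $G\in\mathbb F^{s\times n}$. For each constraint we use three row vectors $\lambda^1_a,\lambda^2_a,\lambda^3_a$, each with support exactly $\partial a$. We require
$$\lambda^3_{e,1}+\lambda^3_{e,2}+\lambda^3_{e,3}=0\qquad\text{for every }e.\tag{4}$$
Form three matrices:

- $A^1$ consists of the rows of $P$ and all the $\lambda^1_a$.
- $A^2$ consists of the rows of $G$ and all the $\lambda^2_a$.
- $A^3$ consists of all the $\lambda^3_{e,1}$ and $\lambda^3_{e,2}$.

Let $3r$ be their total number of rows. Then $r=(1+o_K(1))d/3$.

There are $Q^{3r}=q^r$ coefficient vectors $\alpha=(\alpha^1,\alpha^2,\alpha^3)$. Let $Y_\alpha$ be the union of the supports of $\alpha^1A^1$, $\alpha^2A^2$ and $\alpha^3A^3$.

Call a nonzero $\alpha$ *simple* if, for one constraint $a$, each $\alpha^p$ selects a multiple of $\lambda^p_a$. Here $\lambda^3_{e,3}$ is selected as the sum of the two rows of $e$. There are $m(q-1)$ simple vectors, and each has $Y_\alpha=\partial a$.

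**Lemma 2.** *The forms can be chosen so that $|Y_\alpha|\ge K+g/4$ for every nonzero $\alpha$ that is not simple.*

*Proof.* Choose $P$, $G$ and the $\lambda^p_a$ uniformly, subject to the prescribed supports and to (4). Different positions are then independent. We claim that there are at least $K+g/2$ positions, each of which is missing from $Y_\alpha$ with probability at most $1/(Q-2)$. There are three cases.

*Case 1: $\alpha$ uses a row of $P$ or $G$.* Every position is then missing with probability at most $1/Q$.

*Case 2: for some $e$, the coefficients $\alpha',\alpha''$ of $\lambda^3_{e,1},\lambda^3_{e,2}$ are nonzero and distinct.* At any position, the entries $(\mu',\mu'')$ of these two rows are uniform on one of four sets: $\{0\}\times\mathbb F^*$, $\mathbb F^*\times\{0\}$, the equal nonzero pairs, or the distinct nonzero pairs. In each case $\alpha'\mu'+\alpha''\mu''$ takes any given value with probability at most $1/(Q-2)$. It is independent of the other terms of $\alpha^3A^3$, so the claim holds at every position.

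*Case 3: neither holds.* Then $\alpha$ is a sum of simple vectors belonging to distinct constraints, at least two of them, say $a$ and $a'$. For each $e$, at most one of the three vectors in (4) appears. At any position of $\partial a\cup\partial a'$, one of the $\alpha^pA^p$ therefore contains a term that is uniform on $\mathbb F^*$ and independent of its other terms. The claim follows from (3).

Among the positions in the claim, the expected number missing is at most $n/(Q-2)\le g/8$. More than $g/4$ are missing with probability $\exp(-\Omega(K))$. There are only $q^r=\exp(o(K))$ vectors $\alpha$, so a union bound finishes the proof. ∎

**Labels and constraints —** For given $\pi\in\mathbb F^d$ and $\tau\in\mathbb F^s$, substitute $y=Gx^2+\tau$ into $\Psi_e$. The result is a polynomial of degree at most two in $x^2$. For an equation of the first kind there is also a term depending on $x^1$ outside $R_J$.

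A monomial involves at most two positions, so it avoids one of the three disjoint sets $O_{e,p}$. The term in $x^1$ avoids all three. Hence we can fix a decomposition
$$\Psi_e(x^1,Gx^2+\tau;\pi)=\sum_{p=1}^3\psi_{e,p}(x^1,x^2;\pi,\tau),\tag{5}$$
in which $\psi_a$ depends only on the positions in $\partial a$.

The label $\sigma(x)$ consists of
$$\pi=Px^1,\qquad \tau=Gx^2+y^*(x^1),$$
together with, for each $a$, the three values
$$\tau^1_a=\lambda_a^1x^1,\qquad \tau_a^2=\lambda_a^2x^2,\qquad \tau^3_a=\lambda_a^3x^3+\psi_a(x^1,x^2;\pi,\tau).\tag{6}$$
The characteristic is two, so $Gx^2+\tau=y^*(x^1)$. By (4), (5) and (∗), every label of a word satisfies $\sum_p\tau^3_{e,p}=0$ for each $e$. The labels therefore lie in a set of size $Q^{3r}=q^r$.

**Verification of (B1) —** Fix the label of some word, and read (6) as a constraint on the variables in $\partial a$. If all of them but $x_i$ are given, the three equations determine $x^1_i$, then $x_i^2$, then $x_i^3$. So the constraint is uniquely extendible. This triangular form is familiar from semilinear quasigroups [KP09]. The three constraints of any one equation already involve all positions.

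Every word of the fibre satisfies the constraints. Conversely, let $x$ satisfy them. Adding the third equations of $(e,1),(e,2),(e,3)$ eliminates $x^3$ and gives $\Psi_e(x^1,Gx^2+\tau;\pi)=0$. This holds for every $e$. By (∗), $Px^1=\pi$ and $Gx^2+\tau=y^*(x^1)$. Thus $x$ has the given label.

**Verification of (B2) —** A label prescribes $A^1x^1$. Once $x^1$ is known it prescribes $A^2x^2$, and once $x^1,x^2$ are known it prescribes $A^3x^3$.

Resample the three components on $E$ in this order, and let $A^p_E$ be the submatrix with columns in $E$. The label is preserved with probability at most
$$\prod_{p=1}^3Q^{-\operatorname{rank}A^p_E}=q^{-r}\,\#\{\alpha:Y_\alpha\cap E=\emptyset\}.$$
By Lemma 2, the list $(Y_\alpha)$ satisfies (B2) with $\gamma=1/(65L)$.

*Proof of Theorem 1.* The block has $r=o(K/\ln K)$ and $m/r\le K^{-1+2h(1/L)+o_K(1)}$. Since $2h(1/L)<\varepsilon$, Proposition 2 gives the upper bound and the stated properties, with $q_0=(256L)^3$. The lower bounds are in Proposition 1. ∎

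## 4. Can Boolean variables do the same?

*A single bit has no room for both data and a mask. We show that a Boolean locked constraint which reveals little must act like a parity check, and deduce Theorem 2.*

### 4.1 A cubic inequality

We use spins $\pm1$. For a function $f$ on $\{\pm1\}^V$, norms and Fourier coefficients refer to the uniform measure. We write $f^F$ for $f$ composed with the flip of the coordinates in $F$.

**Lemma 3.** *Let $|V|=k$ and $\Lambda\ge1$. Suppose that $f\ge0$ vanishes on at least one end of every edge of the cube. Put*
$$\Phi_i=\sum_{E\subseteq V\setminus i}\Lambda^{|E|}\hat f(V\setminus E)^2 .$$
*Then for distinct $i,j\in V$,*
$$\|f-f^{\{i,j\}}\|_3\le4\,(2/\Lambda)^{(k-2)/6}\,(\Phi_i+\Phi_j)^{1/2}.$$

The use of a cubic form is related to the bounds on correlation immunity in [FDF07, Kha10].

*Proof.* Write $f=f_0+x_if_1+x_jf_2+x_ix_jf_3$, where the $f_l$ depend on the coordinates in $V'=V\setminus\{i,j\}$. Fix those coordinates. On the remaining square, $f$ is supported on one diagonal. So either $f_3=f_0$ and $f_2=f_1$, or $f_3=-f_0$ and $f_2=-f_1$. Also $|f_1|\le f_0$. In both cases
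$$f_1f_2f_3=f_1^2f_0\ge|f_1|^3,\qquad |f-f^{\{i,j\}}|\le4|f_1|.\tag{7}$$

For $E\subseteq V'$ and $l=1,2,3$, put $b_l(E)=\Lambda^{|E|/2}|\hat f_l(V'\setminus E)|$. Each $\hat f_l(V'\setminus E)$ appears in $\Phi_i$ or $\Phi_j$ with weight at least $\Lambda^{|E|}$. Hence $\sum_Eb_l(E)^2\le\Phi_i+\Phi_j$.

The Fourier expansion of $\mathbb Ef_1f_2f_3$ runs over triples with $E_1\triangle E_2\triangle E_3=V'$. Their sizes sum to at least $k-2$. Therefore
$$\mathbb Ef_1f_2f_3\le\Lambda^{-(k-2)/2}\sum_{E_1}b_1(E_1)\sum_{E_2}b_2(E_2)\,b_3(V'\triangle E_1\triangle E_2)\le\Big(\frac2\Lambda\Big)^{(k-2)/2}(\Phi_i+\Phi_j)^{3/2},$$
by Cauchy–Schwarz in each sum. Combine this with (7). ∎

### 4.2 Proof of Theorem 2

Since $\xi$ can be increased slightly, it suffices to prove a gap of $(\xi-o_K(1))t^K$. By (1) we may assume $D(t)\le t^K$. Put $\Lambda=(1-t)/(t\xi)$. The hypothesis on $\xi$ says that $\Lambda>8$ and $\xi<1-t$.

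**Most variables are hard to predict —** Let $u=t(1-1/K)$. As $D'$ is nonnegative and nondecreasing,
$$D'(u)\le \frac{D(t)}{t-u}\le Kt^{K-1}\le eKu^{K-1}.$$
Call $i$ *good* if $p_i(u)\le K^2u^{K-1}$, and let $\mathcal G$ be the set of good variables. By Markov's inequality, $|\mathcal G|\ge(1-e/K)N$.

If a constraint $a$ contains a good variable $i$, then $u^{|\partial a|-1}\le p_i(u)$. Hence $|\partial a|\ge K-O(\ln K)$.

**Even flips are rarely blocked —** Let $U$ contain each variable with probability $\xi$, independently of one another and of $X$. Fix a constraint $a$ containing a good variable. Put $V=\partial a\cap U$ and $k=|V|$. Let $f$ be the density of the conditional law of $X_V$ given $X_{\partial a\setminus V}$. Since $a$ is locked, Lemma 3 applies to $f$.

Fix a good $i\in\partial a$. For $E\subseteq\partial a\setminus i$, put
$$v(E)=\mathbb E\big[\mathbb E(X_i\mid X_{\partial a\setminus(E\cup i)})^2\big].$$
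Suppose $V\supseteq E\cup i$. Then $\hat f(V\setminus E)$ is the conditional mean, given $X_{\partial a\setminus V}$, of
$$\mathbb E(X_i\mid X_{\partial a\setminus(E\cup i)})\prod_{l\in V\setminus(E\cup i)}X_l .$$
So its mean square is at most $v(E)$. Since $\Lambda\xi\le(1-u)/u$, we obtain
$$\mathbb E[\mathbf 1_{i\in V}\Phi_i]\le\sum_E\Big(\frac{1-u}u\Big)^{|E|}v(E)\le u^{1-K}\,\mathbb E\big[\mathbb E(X_i\mid X_{(S_u\cap\partial a)\setminus i})^2\big]\le2u^{1-K}p_i(u)\le2K^2 .$$
The third inequality uses $z^2\le2[1-h((1+z)/2)]$ and the fact that conditioning reduces entropy. Hence $\Phi=\sum_{i\in V\cap\mathcal G}\Phi_i$ has mean at most $2K^3$.

Let $F$ range over the even subsets of $V\cap\mathcal G$, and put
$$\Delta_a=\big\|\max_F|f-f^F|\big\|_1 .$$
There are at most $2^k$ such sets, and each is a disjoint union of at most $K$ pairs. Lemma 3 and the triangle inequality give
$$\Delta_a\le\Big(\sum_F\|f-f^F\|_3^3\Big)^{1/3}\le O(K)\,(8/\Lambda)^{k/6}\,\Phi^{1/2}.$$
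Since $k$ is binomial, Cauchy–Schwarz gives
$$\mathbb E\Delta_a\le O(K^{5/2})\,\big[1-\xi+\xi(8/\Lambda)^{1/3}\big]^{|\partial a|/2}\le e^{-2cK}\tag{8}$$
for some $c=c(t,\xi)>0$ and all large $K$.

Call $a$ *blocked* if flipping $X$ on some even subset of $\partial a\cap U\cap\mathcal G$ violates $a$. In that event $f^F(X_V)=0$ for some $F$, so the event has probability at most $\mathbb E\Delta_a$. Constraints without good variables are never blocked. The expected number of variables in blocked constraints is therefore at most $Ke^{-cK}N$.

**The incidence matrix has large rank —** Consider the matrix over $\mathbb F_2$ whose rows are the indicators of the sets $\partial a\cap\mathcal G$. Let $\rho$ be its rank. Let $W$ consist of the variables of $U\cap\mathcal G$ that lie in no blocked constraint.

If $|W|>\rho$, the matrix has a nonzero kernel vector supported in $W$. Flipping $X$ on its support gives another solution that agrees with $X$ outside $U$. Since $\xi<1-t$, decodability makes this an event of probability $o(1)$. Consequently
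$$\rho\ge\mathbb E|W|-o(N)\ge(\xi-o_K(1))N.\tag{9}$$

**Each row is almost a parity check —** Fix a constraint $a$ containing a good variable. Let $\mu$ be the law of $X_{\partial a}$, and measure distances between laws in $\ell^1$.

For good $i,j\in\partial a$ and any $V\ni i,j$, we have $\|\mu-\mu^{\{i,j\}}\|\le\mathbb E(\Delta_a\mid V)$. By (8), this distance is at most $\xi^{-2}e^{-2cK}$. Let $\bar\mu$ be the average of $\mu^F$ over even $F\subseteq\partial a\cap\mathcal G$. Then
$$\|\mu-\bar\mu\|\le\eta:=K\xi^{-2}e^{-2cK}.$$
For a good $i\in\partial a$, the laws $\mu$ and $\mu^{\{i\}}$ have disjoint supports. So $\|\bar\mu-\bar\mu^{\{i\}}\|\ge2-2\eta$.

Put $\chi_a=\prod_{i\in\partial a\cap\mathcal G}X_i$. Let $\mu(z,\pm)$ be the probability that $X_{\partial a\setminus\mathcal G}=z$ and $\chi_a=\pm1$. The law $\bar\mu$ gives each such class the same mass as $\mu$ and is uniform on it. Hence
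$$\|\bar\mu-\bar\mu^{\{i\}}\|=2\sum_z|\mu(z,+)-\mu(z,-)| .$$
It follows that $\chi_a$ can be guessed from $X_{\partial a\setminus\mathcal G}$ with error probability at most $\eta$. Thus $H(\chi_a\mid X_{\partial a\setminus\mathcal G})\le h(\eta)$.

**Conclusion —** Choose $\rho$ constraints with independent rows. Suppose that $B$ of them lie inside a set $S$. Reveal first $X_{S\setminus\mathcal G}$, then these $B$ parities, then the rest of $X_S$. This gives
$$H(X_S)\le|S\setminus\mathcal G|+B\,h(\eta)+\big(|S\cap\mathcal G|-B\big).$$
For $S=S_t$ we have $\mathbb EB\ge\rho t^K$. So $D(t)\ge(1-h(\eta))\,t^K\rho/N$. Now (9) and (1) finish the proof. ∎

## 5. Constraints on two variables

*We prove Theorem 3. The construction rests on the fact that the inner products of a family of vectors determine its linear relations.*

The idea goes back to Behrend's spheres [Beh46] and their use in graphs and multiparty protocols [RS78, CFL83]. The lower bound in Theorem 3 is Proposition 1(c), so only the upper bound remains.

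Let $d=\lfloor\sqrt{\log_2q}\rfloor$. Identify $2^{d^2}$ of the symbols with the vectors of $\{0,\dots,2^d-1\}^d$, and forbid the others by unary constraints. Put $k=\lceil\ln d/\ln(1/t)\rceil$, so that $t^k\le1/d$.

For large $q$, apply Proposition 2 to the parity of $k$ bits and keep a basis of the checks. This gives a sequence of $0$–$1$ matrices with $k$ ones per row and at most $(1-t+1/d)N$ rows. With probability tending to one, the erased columns are independent over $\mathbb F_2$. They are then independent over $\mathbb R$, since an odd minor is nonzero.

Label a word $(x_1,\dots,x_N)$ by recording, for each row $a$ with support $\partial a$,
$$z_a=\sum_{i\in\partial a}x_i\in\mathbb Z^d,\qquad \langle x_i,x_j\rangle,\qquad\langle x_i,z_a\rangle\qquad(i,j\in\partial a).$$
Fix the label of some word. Treat the $z_a$ as constants and impose only the recorded inner products. These are constraints on one or two variables. They determine
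$$\Big\|\sum_{i\in\partial a}x_i-z_a\Big\|^2=\sum_{i,j\in\partial a}\langle x_i,x_j\rangle-2\sum_{i\in\partial a}\langle x_i,z_a\rangle+\|z_a\|^2 .$$
This quantity vanishes for the original word, and hence for every solution. The solution set is therefore exactly the fibre of the label. All its words have the same row sums, so it is decodable.

Each row has at most $(k2^d)^d(kd4^d)^{k^2+k}=2^{d^2+O(k^2d)}$ possible records. The largest fibre $C$ thus satisfies
$$\frac1N\log_2|C|\ge d^2-\Big(1-t+\frac1d\Big)\big(d^2+O(k^2d)\big)=td^2-O(k^2d).$$
Since $\log_2q<(d+1)^2$, the gap is $O(k^2/d)$, as claimed. ∎

## Conclusions and perspectives

*We collect the answer to the original question and list what remains open.*

### Key results

On the erasure channel with optimal decoding, the advantage of locked codes depends on the alphabet. Over a suitable fixed alphabet and for large $K$, they reduce the gap of the best LDPC codes by a factor of order at least $K^{1-\varepsilon}$. Order $K$ is the limit. With Boolean variables and constraint density $e^{o(K)}$, the factor is asymptotically at most $\max(1,8t)$.

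### Some open problems

**(A) The Boolean constant —** For $t>1/8$, Theorem 2 leaves a factor $8t$ undecided. For Boolean constraints that are not locked, we have only Proposition 1(c).

**(B) The smallest alphabet —** We did not optimize constants, and our construction needs $q\ge2^{36}$. What is the least $q$ for which locked codes gain an unbounded factor?

**(C) Algorithms and other channels —** We do not know whether the gain survives under polynomial-time decoding, or on channels that make errors.

## Appendix A. The first moment for assembled blocks

*Here we prove Proposition 2.*

**The ensemble —** Fix $\zeta>0$ and take $K$ large. Put
$$\Gamma=\frac{q-1}{\log_2q}\,m\,t^K,\qquad \delta=(1+\zeta)(1-t)\frac\Gamma r,\qquad\beta=\frac{1-t+\delta}r\le\frac1r .$$
Let $N$ be a multiple of $n$. Arrange $\lfloor\beta N\rfloor$ copies of the block in layers of $N/n$ copies, the last layer possibly incomplete. The number of layers is bounded independently of $N$, and at least four are complete.

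In each layer, permute the $N$ positions at random and apply a random permutation of $\Sigma$ at each position. All these choices are uniform and independent. Then feed consecutive groups of $n$ symbols to the copies of $\sigma$. The *total label* of a word is the list of all outputs.

Fix a word $x$ and an erased set $\mathcal E$ whose size is within $N^{2/3}$ of $(1-t)N$. A *rival* is a word $x'\neq x$ that agrees with $x$ outside $\mathcal E$ and has the same total label. We show that a rival exists with probability $o(1)$, uniformly in $x$ and $\mathcal E$.

Write $w=\omega N$ for the distance from $x$ to a candidate $x'$, and put $\theta=1-q\omega/(q-1)$.

**Collision probabilities —** Call two symbols $\phi$-*correlated* if they form a uniform equal pair with probability $\phi+(1-\phi)/q$, and a uniform unequal pair otherwise. Take $n$ independent pairs, $\phi$-correlated on $E$ and $1$-correlated elsewhere. Let $\kappa_E(\phi)$ be the probability that the two resulting words have the same label.

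Fourier expansion of the indicators of the fibres shows that $\kappa_E$ is a polynomial with nonnegative coefficients. For $\phi\ge0$, the second word arises by resampling each position of $E$ with probability $1-\phi$. So (B2) gives, for either sign of $\phi$,
$$\kappa_E(\phi)\le q^{-r}\sum_{Y\in\mathcal Y}|\phi|^{|Y\cap E|},\qquad \kappa_{[n]}(\phi)\le\bar\kappa(\phi):=q^{-r}+(1-q^{-r})|\phi|^K.\tag{10}$$

After the permutations of one layer, $(x,x')$ is a uniform pair at distance $w$. This is the law of $N$ independent $\theta$-correlated pairs, conditioned on an event of probability at least $1/(N+1)$. Hence
$$\Pr[x'\text{ is a rival}]\le\bar\kappa(\theta)^{\beta N}e^{o(N)}.\tag{11}$$

Fix $0<\eta\le1/2$, independent of $K$, with $\eta\ln(eq/\eta)<\frac13(1-t)\ln q$. We treat four ranges.

**(i) The range $\omega\le K^{-3}$ —** By (B1), two words with the same label cannot differ in exactly one position. Place the $w$ differing positions one by one in a complete layer. At least $w/2$ of them must land in a group that is already occupied. This has probability at most $2^w(2nw/N)^{w/2}$.

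There are at most $(eqN/w)^w$ candidates. Using four layers, the total contribution is at most
$$\sum_{1\le w\le N/K^3}(64eq\,n^2w/N)^w .$$
Each term is at most $2^{-w}$ and tends to zero, so the sum is $o(1)$. The argument concerns only the set of differing positions and does not use $\mathcal E$. It therefore also shows that, with probability $1-o(1)$, every fibre of the total label has minimum distance more than $N/K^3$.

**(ii) The range $K^{-3}<\omega\le\eta$ —** Let $A=q^{-r}\le1/2$. The function $z\mapsto\ln(A+(1-A)e^{-z})$ is convex and decreasing, and vanishes at zero. At $z=\ln(1/A)$ it equals $\ln(A(2-A))\le\frac13\ln A$. Since $0\le\theta\le e^{-\omega}$, we get
$$\ln\bar\kappa(\theta)\le-\tfrac13\min(K\omega,\ r\ln q).$$
By (11), the expected number of rivals at distance $w$ has exponential rate at most
$$\omega\ln(eq/\omega)-\tfrac13\min\big(\beta K\omega,\ (1-t)\ln q\big).$$
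This is negative uniformly over the range, by the choice of $\eta$ and because $\beta K/\ln K\to\infty$.

**(iii) The range $\omega>\eta$ and $|\theta-t|\ge K^{-3}$ —** By Hoeffding's inequality, the number of candidates is at most
$$q^{(1-t)N}\exp\big(-N(\theta-t)^2/2+o(N)\big).$$
Here $2t-1-o(1)\le\theta\le1-\eta$. Since $r=o(K)$, we have $q^r\bar\kappa(\theta)\le1+e^{-\Omega(K)}$. The exponential rate is thus at most $-K^{-6}/2+e^{-\Omega(K)}$, which is negative.

**(iv) The range $|\theta-t|<K^{-3}$ —** Condition on the image of $\mathcal E$ in each layer. With probability $1-o(1)$, for every $E\subseteq[n]$, the fraction of copies with erased set $E$ is $(1-t)^{|E|}t^{n-|E|}+o(1)$. Assume that this holds.

Repeat the argument for (11) on the erased positions only. The correlation is now $\phi=(\theta-t)/(1-t)+o(1)$, so $|\phi|\le K^{-2}$. By (10), a candidate is a rival with probability at most $q^{-\beta N(r-\Gamma')+o(N)}$, where
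$$\Gamma'=\mathbb E\log_q\sum_{Y\in\mathcal Y}K^{-2|Y\cap E|}$$
and $E$ contains each position independently with probability $1-t$.

Write the inner sum as $1+Z+W$, where $Z$ counts the nonempty $Y$ disjoint from $E$. Because $r=o(K)$, the sets of size at least $(1+\gamma)K$ are negligible in both of the following sums:
$$\mathbb EZ=\sum_{Y\ne\emptyset}t^{|Y|}=(1+o_K(1))\,m(q-1)t^K,$$
$$\mathbb E(Z+W)\le\sum_{Y\neq\emptyset}(t+K^{-2})^{|Y|}=(1+o_K(1))\,m(q-1)t^K .$$
Since $Z$ is a nonnegative integer, $\log_q(1+Z+W)\le Z/\log_2q+W/\ln q$. Hence $\Gamma'\le(1+o_K(1))\Gamma$.

There are at most $q^{|\mathcal E|}$ candidates. The expected number of rivals is therefore at most $q^{N(-\delta+\beta\Gamma')+o(N)}$. For large $K$ the exponent is negative, by the choice of $\delta$.

**Choosing the code —** Let $x$ be uniform on $\Sigma^N$. By the four estimates, we can fix the permutations so that the distance bound holds and a rival exists with probability $o(1)$ over $x$ and the channel.

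There are at most $q^{r\beta N}$ total labels. So the fibres with fewer than $\frac12q^{(t-\delta)N}$ words contain at most half of all words. One of the remaining fibres therefore has decoding error $o(1)$, and we take it as the code.

By (B1), it is the solution set of at most $m\beta N\le(m/r)N$ uniquely extendible constraints. Each variable belongs to at least four of them, so the instance is locked. Its gap is at most $\delta$, and $\zeta>0$ was arbitrary. ∎

## Bibliography

[AKB04] A. Ashikhmin, G. Kramer, S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inf. Theory* 50, 2004.

[Beh46] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci.* 32, 1946.

[BGKL03] L. Babai, A. Gál, P. Kimmel, S. Lokam. Communication complexity of simultaneous messages. *SIAM J. Comput.* 33, 2003.

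[BKLM02] D. Burshtein, M. Krivelevich, S. Litsyn, G. Miller. Upper bounds on the rate of LDPC codes. *IEEE Trans. Inf. Theory* 48, 2002.

[CFL83] A. Chandra, M. Furst, R. Lipton. Multi-party protocols. *STOC*, 1983.

[CM04] H. Connamacher, M. Molloy. The exact satisfiability threshold for a potentially intractable random constraint satisfaction problem. *FOCS*, 2004.

[CMZ05] S. Ciliberti, M. Mézard, R. Zecchina. Message passing algorithms for non-linear nodes and data compression. arXiv:cond-mat/0508723.

[FDF07] D. Fon-Der-Flaass. A bound on correlation immunity. *Sib. Elektron. Mat. Izv.* 4, 2007.

[Gal63] R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

[Kha10] A. Khalyavin. Estimates of the capacity of orthogonal arrays of large strength. *Moscow Univ. Math. Bull.* 65, 2010.

[KP09] D. Krotov, V. Potapov. $n$-ary quasigroups of order 4. *SIAM J. Discrete Math.* 23, 2009.

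[Maz18] A. Mazumdar. Capacity of locally recoverable codes. arXiv:1808.10262.

[MCW14] A. Mazumdar, V. Chandar, G. Wornell. Update-efficiency and local repairability limits for capacity approaching codes. *IEEE J. Sel. Areas Commun.* 32, 2014.

[PPZ97] R. Paturi, P. Pudlák, F. Zane. Satisfiability coding lemma. *FOCS*, 1997.

[PSU05] H. Pfister, I. Sason, R. Urbanke. Capacity-achieving ensembles for the binary erasure channel with bounded complexity. *IEEE Trans. Inf. Theory* 51, 2005.

[RP19] H. Roozbehani, Y. Polyanskiy. Low density majority codes and the problem of graceful degradation. arXiv:1911.12263.

[RS78] I. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. J. Bolyai* 18, 1978.

[SU03] I. Sason, R. Urbanke. Parity-check density versus performance of binary linear block codes over memoryless symmetric channels. *IEEE Trans. Inf. Theory* 49, 2003.

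[Tan81] R. M. Tanner. A recursive approach to low complexity codes. *IEEE Trans. Inf. Theory* 27, 1981.

[Yek26] S. Yekhanin. Nonlinear fixed-distance codes via real lifts of moment configurations. arXiv:2610.19960.

[Zde08] L. Zdeborová. *Statistical Physics of Hard Optimization Problems*. PhD thesis, arXiv:0806.4112.

[ZM08] L. Zdeborová, M. Mézard. Locked constraint satisfaction problems. arXiv:0803.2955.
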